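# Minimax Gradient Variance Guarantees for Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth targets and location-scale families, Domke (2019) bounded the expected squared norm of the reparameterization gradient. The bound is proportional to the dimension, and it is exact for that estimator. This paper determines the best bound over *all* unbiased estimators. Two or three gradient evaluations suffice to remove the dimension factor, leaving only the nuclear norm of the scale matrix. A lower bound matches this up to constants for all parameters, every budget of at least three evaluations, and every base distribution with more than four moments. For Gaussian families, we also find the minimax error of biased estimators over a wide range of budgets.

## 1 Introduction

Let $p(z,x)$ be a joint density over latent variables $z\in\mathbb R^d$ and data $x$. Variational inference (VI) fits a distribution $q_w$ to the posterior by maximizing
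$$\mathrm{ELBO}(w)=l(w)+h(w),\qquad l(w)=\mathbb E_{z\sim q_w}f(z),$$
where $f(z)=\log p(z,x)$ and $h$ is the entropy of $q_w$. In a location-scale family, $w=(m,C)$ and $q_w$ is the law of $Cu+m$ for a fixed base variable $u$. Then $\nabla h$ is explicit, and only $\nabla l$ has to be estimated.

The standard choice is the reparameterization (RP) estimator $g^{\rm RP}=\nabla_w f(Cu+m)$. Suppose that $f$ is $M$-smooth with a stationary point $\bar z$, and that the coordinates of $u$ are iid with first four moments $0,1,0,\kappa$. Domke [1, Thm. 3] proved
$$\mathbb E\|g^{\rm RP}\|^2\le M^2\big((d+1)\|m-\bar z\|^2+(d+\kappa)\|C\|_F^2\big),\tag{1}$$
with equality for an isotropic quadratic. This bound still underlies convergence guarantees for full-rank black-box VI [2, 3, 4]. Smaller dimension factors have come from restricting $C$, assuming more about $f$, or computing full Hessians (Sec. 4.1).

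Equality in (1) shows that the analysis of RP is exact. It leaves open whether the factor $d$ belongs to the estimator or to the problem. This paper answers that question.

### 1.1 Contributions

Write $\|C\|_*$ for the sum of the singular values of $C$, so that $\|C\|_*^2\le d\|C\|_F^2$.

**Bound for Gaussian families.** An explicit unbiased estimator with two gradient evaluations satisfies (Thm. 4)
$$\mathbb E\|g\|^2\le M^2\big(\|m-\bar z\|^2+\|C\|_*^2+3\|C\|_F^2\big).$$
This never exceeds (1), and can be smaller by a factor of order $d$.

**General base distributions.** Three evaluations improve on (1) for every base distribution with finite variance. They give a dimension-free nuclear norm bound if any moment above the fourth is finite (Thm. 5).

**Optimality over all estimators.** For such bases and all $n\ge3$, the best guarantee for an unbiased estimator with $n$ evaluations is of order (Thm. 6, Cor. 7)
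$$M^2\big(\|m-\bar z\|^2+\|C\|_F^2+\|C\|_*^2/n\big).$$

**Biased estimators.** For Gaussian families, we determine the minimax mean squared error up to constants when the stable rank of $C$ is large and $n$ is at most polynomial in it (Thm. 9).

## 2 Setup

The coordinates of $u\in\mathbb R^d$ are iid with mean zero and variance one. Their fourth moment $\kappa$ may be infinite. Fix $w=(m,C)$ with $C\in\mathbb R^{d\times d}$ nonzero. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C$, with $\sigma_j=0$ for $j>d$. With $\|C\|_{2,1}=\sum_j\|Ce_j\|$,
$$\|C\|_F\le\|C\|_*\le\|C\|_{2,1}\le\sqrt d\,\|C\|_F .$$

Let $\mathcal F$ be the class of $f$ with $\|\nabla f(y)-\nabla f(z)\|\le M\|y-z\|$ and $\nabla f(\bar z)=0$. Put $F(u)=\nabla f(Cu+m)$. The two parts of $\nabla l(w)$ are
$$\nabla_m l=\mathbb E F(u),\qquad \nabla_C l=\mathbb E[F(u)u^\top].$$
Call a map $F$ **$B$-Lipschitz** if $\|F(x)-F(x')\|\le\|B(x-x')\|$ for all $x,x'$. The upper bounds use only two consequences of $f\in\mathcal F$:
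$$F\text{ is }MC\text{-Lipschitz},\qquad \mathbb E\|F(u)\|^2\le\|M(m-\bar z)\|^2+\|MC\|_F^2.\tag{2}$$

An **estimator with $n$ evaluations** is any randomized algorithm that observes $f$ and $\nabla f$ at $n$ adaptively chosen points and returns $g=(g_m,g_C)$. We write $\|g\|^2=\|g_m\|^2+\|g_C\|_F^2$. The estimator is **unbiased** if $\mathbb Eg=\nabla l(w)$ for all $f\in\mathcal F$. The estimators of Thms. 4 and 5 need neither $M$ nor $\bar z$. The lower bounds hold even if both are known.

## 3 Variance Bounds

### 3.1 Technical Lemmas

RP estimates $\nabla_Cl$ by $F(u)u^\top$, and the factor $d$ comes from $\|u\|^2$. We instead multiply a *difference* of two gradients by a vector. The vector may then be long whenever the two points are close. Two lemmas, proved in the Appendix, optimize this tradeoff.

The first uses a Gaussian pair that is only partly antithetic, by an amount that depends on the direction.

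**Lemma 1.** Let $u\sim\mathcal N(0,I)$ and let $F$ be $B$-Lipschitz. Let $\beta_1\ge\beta_2\ge\cdots$ be the singular values of $B$, with right singular vectors $b_j$, and let $1\le r\le\operatorname{rank}B$. For independent $\xi,v\sim\mathcal N(0,I)$, define
$$A=\sum_{j\le r}\sqrt{\beta_r/\beta_j}\;b_jb_j^\top,\qquad u^\pm=(I-A^2)^{1/2}\xi\pm Av,$$
$$g_m=\tfrac12\big(F(u^+)+F(u^-)\big),\qquad g_C=\tfrac12\big(F(u^+)-F(u^-)\big)(A^\dagger v)^\top,\tag{3}$$
where $A^\dagger$ is the pseudoinverse. Then $u^\pm\sim\mathcal N(0,I)$, and
$$\big\|\mathbb Eg_C-\mathbb E[F(u)u^\top]\big\|_F^2\le\sum_{j>r}\beta_j^2,\qquad \mathbb E\|g_C\|_F^2\le\Big(\sum_{j\le r}\beta_j\Big)^2+2\sum_{j\le r}\beta_j^2 .$$

Other bases are not rotation invariant, so they need a more flexible way to choose pairs.

**Definition 2.** A **pair rule** for $(u,B)$ is a measure $\nu$ on triples of vectors $(x,x',\psi)$ such that
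$$\mathbb E[F(u)u^\top]=\int\big(F(x)-F(x')\big)\psi^\top d\nu$$
for all $B$-Lipschitz $F$. Its **cost** is $\int\|B(x-x')\|\,\|\psi\|\,d\nu$.

The tails of the base enter through a single number. Let $\delta$ be the difference of two independent copies of $u_1$, and put
$$\Lambda=\int_0^\infty\min\Big\{\sqrt{\mathbb E[\delta^2 1_{|\delta|>t}]},\ \sqrt d\,\mathbb E\big[|\delta|1_{|\delta|>t}\big]\Big\}\,dt .$$

**Lemma 3.** For every $B\in\mathbb R^{d\times d}$, there is a pair rule for $(u,B)$ with cost at most
$$Z(B)=\min\{\|B\|_{2,1},\ \sqrt5\,\Lambda\|B\|_*\}.$$
Moreover, for every $q>4$,
$$\Lambda\le\sqrt2+\frac{2}{q-4}\sqrt{\mathbb E|\delta|^q},\qquad\text{and}\qquad \Lambda\le\sqrt\kappa\,\big(6+\sqrt{2\log d}\big).\tag{4}$$

The proof reduces to random signs and reveals them gradually through Gaussian noise. Each stage contributes one pair, and the costs of the stages sum to a multiple of the nuclear norm.

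### 3.2 Basic Variance Bound

**Theorem 4.** Let $u$ be Gaussian and $f\in\mathcal F$. Define $g$ by (3) with $B=MC$ and $r=\operatorname{rank}C$. Then $g$ is unbiased, uses two evaluations, and satisfies
$$\mathbb E\|g\|^2\le M^2\big(\|m-\bar z\|^2+\|C\|_*^2+3\|C\|_F^2\big).\tag{5}$$

*Proof.* The matrix $A$ does not depend on $M$. Lemma 1 gives unbiasedness, since $\beta_j=0$ for $j>r$. Next,
$$\begin{aligned}
\mathbb E\|g\|^2&\le\mathbb E\|F(u)\|^2+\mathbb E\|g_C\|_F^2&&\text{(convexity, }u^\pm\sim\mathcal N(0,I))\\
&\le M^2\big(\|m-\bar z\|^2+\|C\|_F^2\big)+\mathbb E\|g_C\|_F^2&&\text{(Eq. 2)}\\
&\le M^2\big(\|m-\bar z\|^2+\|C\|_*^2+3\|C\|_F^2\big).&&\text{(Lemma 1)}\quad\square
\end{aligned}$$

Compared with (1), the location term is smaller by a factor $d+1$. The gain in the scale term depends on the spectrum of $C$. For $\sigma_j=j^{-\alpha}$, the scale terms have the following orders, in units of $M^2$.

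| | $0\le\alpha<\frac12$ | $\frac12<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|---|
| Eq. 1 | $d^{2-2\alpha}$ | $d$ | $d$ | $d$ |
| Eq. 5 | $d^{2-2\alpha}$ | $d^{2-2\alpha}$ | $\log^2d$ | $1$ |

### 3.3 General Base Distributions

**Theorem 5.** For any base distribution, there is an unbiased estimator with three evaluations such that, for all $f\in\mathcal F$,
$$\mathbb E\|g\|^2\le M^2\Big(\|m-\bar z\|^2+\|C\|_F^2+\min\big\{\|C\|_{2,1}^2,\ 5\Lambda^2\|C\|_*^2\big\}\Big).\tag{6}$$
Moreover, $\|g_C\|_F\le MZ(C)$ almost surely.

*Proof.* Take $g_m=F(u)$, which is controlled by (2). Let $\nu$ be the pair rule for $(u,C)$ from Lemma 3, and let $Z_0\le Z(C)$ be its cost. If $Z_0=0$, take $g_C=0$. Otherwise, draw $(x,x',\psi)$ from the probability measure $Z_0^{-1}\|C(x-x')\|\,\|\psi\|\,d\nu$ and return
$$g_C=Z_0\,\frac{F(x)-F(x')}{\|C(x-x')\|}\,\frac{\psi^\top}{\|\psi\|}.$$
The map $F/M$ is $C$-Lipschitz, so $\|g_C\|_F\le MZ_0$. Triples of weight zero contribute nothing to the integral in Definition 2, so $\mathbb Eg_C=\nabla_Cl$. $\square$

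Since $\|C\|_{2,1}^2\le d\|C\|_F^2$ and $\kappa\ge1$, the bound (6) never exceeds (1). It is also finite when $\kappa=\infty$. By (4), it has no dimension factor for uniform, Laplace or logistic bases, or for Student-$t$ bases with more than four degrees of freedom.

### 3.4 Unimprovability

The following lower bound covers every unbiased estimator, including adaptive and nonlinear ones.

**Theorem 6.** For any base distribution and any unbiased estimator with $n$ evaluations,
$$\sup_{f\in\mathcal F}\mathbb E\|g\|^2\ge M^2\Big(\|m-\bar z\|^2+\max\Big\{\|C\|_F^2,\ \frac{\|C\|_*^2}{2n+1}\Big\}\Big).$$

*Proof.* Draw $H$ uniformly from the symmetric orthogonal matrices with trace $d\bmod2$. Take $f(z)=\frac M2(z-\bar z)^\top H(z-\bar z)$, which lies in $\mathcal F$. Unbiasedness gives
$$\mathbb E[g_m\mid H]=MH(m-\bar z),\qquad\mathbb E[g_C\mid H]=MHC.$$
By Jensen's inequality, $\mathbb E\|g_m\|^2\ge M^2\|m-\bar z\|^2$ and $\mathbb E\|g_C\|_F^2\ge M^2\|C\|_F^2$.

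An evaluation at $z$ is determined by the product $H(z-\bar z)$. Let $\mathcal O$ record these products and the estimator's random seed. Lemma 11 (Appendix) shows that $\|\mathbb E[H\mid\mathcal O]\|_F^2\le2n+1$. Choose an orthogonal $U$ with $\operatorname{tr}(C^\top U)=\|C\|_*$. Then
$$\begin{aligned}
M\|C\|_*&=\mathbb E\langle MHC,HU\rangle&&(H^\top H=I)\\
&=\mathbb E\langle g_C,HU\rangle&&\text{(unbiasedness)}\\
&=\mathbb E\langle g_C,\mathbb E[H\mid\mathcal O]\,U\rangle&&(g\text{ is determined by }\mathcal O)\\
&\le\sqrt{(2n+1)\,\mathbb E\|g_C\|_F^2}.&&\text{(Cauchy–Schwarz)}
\end{aligned}$$
The supremum over $f$ is at least the average over $H$. $\square$

Nonconcave targets are not essential here. Using the Hessian $-\frac M3(2I+H)$ gives the same bound, with $M/3$ in place of $M$, for Gaussian posteriors with condition number at most 3.

**Corollary 7.** Let $n\ge3$ and $S_n=M^2\big(\|m-\bar z\|^2+\|C\|_F^2+\|C\|_*^2/n\big)$. Over unbiased estimators with $n$ evaluations,
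$$\tfrac14S_n\le\inf_g\sup_{f\in\mathcal F}\mathbb E\|g\|^2\le(2+20\Lambda^2)\,S_n .$$

*Proof.* The lower bound follows from Thm. 6, since $2n+1\le3n$ and $\max\{a,b/3\}\ge(a+b)/4$.

For the upper bound, keep $g_m$ from Thm. 5 and average $\lfloor(n-1)/2\rfloor\ge n/4$ independent copies of $g_C$. The average has expected squared norm at most $\|\nabla_Cl\|_F^2+20\Lambda^2M^2\|C\|_*^2/n$. The $u_j$ are orthonormal in $L^2$ and have mean zero, so Bessel's inequality gives $\|\nabla_Cl\|_F^2\le\mathbb E\|F(u)-F(0)\|^2\le M^2\|C\|_F^2$. $\square$

At the same cost, the average of $n$ RP estimators has a worst case of at least $M^2(1+d/n)\big(\|m-\bar z\|^2+\|C\|_F^2\big)$.

### 3.5 Generalized Smoothness and Subsampling

Following [1], call $f$ $M$-matrix-smooth if $\|\nabla f(y)-\nabla f(z)\|\le\|M(y-z)\|$ for a symmetric matrix $M$.

**Corollary 8.** Let $f=\sum_{i=1}^Nf_i$, where $f_i$ is $M_i$-matrix-smooth for a known $M_i$ and is stationary at $\bar z_i$. Let $\pi$ be a positive distribution on the indices. Draw $i\sim\pi$ and return $g=g^{(i)}/\pi(i)$, where $g^{(i)}$ is the estimator for $f_i$ built from $B=M_iC$. Then $g$ is unbiased, and for a Gaussian base
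$$\mathbb E\|g\|^2\le\sum_{i=1}^N\frac{\|M_i(m-\bar z_i)\|^2+\|M_iC\|_*^2+3\|M_iC\|_F^2}{\pi(i)}.$$
For a general base, the numerator becomes $\|M_i(m-\bar z_i)\|^2+\|M_iC\|_F^2+Z(M_iC)^2$.

*Proof.* Eq. 2 holds for matrix $M$. So the proofs of Thms. 4 and 5 apply to each $f_i$, with $g^{(i)}_C=0$ if $M_iC=0$. Finally, $\mathbb Eg=\sum_i\mathbb Eg^{(i)}$ and $\mathbb E\|g\|^2=\sum_i\mathbb E\|g^{(i)}\|^2/\pi(i)$. $\square$

These bounds are term by term no larger than the matrix-smooth and subsampling bounds of [1].

## 4 Discussion

### 4.1 Related work

The closest result is (1). For RP, the dimension factor can be reduced by restricting $C$ to be diagonal [5, 6] or sparse [7]. Price's estimator gives better guarantees for full-rank Gaussians [8], but uses a full Hessian, which in general costs $d$ Hessian-vector products. Sticking the landing helps when the family nearly contains the posterior [9].

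Park, Jang and Chen [10] analyze a finite-difference control variate that takes $d+1$ extra gradients and assumes a Lipschitz Hessian. They also prove a query lower bound for Gaussian VI, which concerns the condition number of the optimization problem. The results here keep the assumptions of [1] and concern the gradient at an arbitrary $w$.

Several ingredients are borrowed.

- Antithetic sampling is classical. The nuclear norm is known to govern unbiased low-rank compression of a *given* matrix [11, 12].
- The pair rule with cost $\|B\|_{2,1}$ is a form of the zero-bias coupling [13].
- Lemma 10 combines chaining of mutual information [14, 15] with the Gaussian channel view of stochastic localization [16]. The reduction to signs follows the proof of the multiplier inequality [17].
- Conditional rotation invariance, as in Lemma 11, is standard in matrix-vector lower bounds [18].
- The trace and rank argument for Thm. 9 adapts Vybíral's variant of the Schur product theorem, which has been used for quadrature lower bounds [19, 20].

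### 4.2 Variance vs Expected Squared Norms

For large $n$, the expected squared norm is dominated by $\|\nabla l\|^2$, and Thm. 6 says little about the variance. In fact, its quadratic targets can be learned exactly from $d$ evaluations. One might therefore hope to beat the rate $\|C\|_*^2/n$ by fitting a model of $f$ or by accepting bias. The next result, proved in the Appendix, rules this out for a wide range of budgets.

**Theorem 9.** Let $u$ be Gaussian. Let $R_n=\inf_g\sup_f\mathbb E\|g-\nabla l(w)\|^2$, where $g$ ranges over all estimators with $n$ evaluations, biased or not, and $f$ ranges over all $M$-smooth functions. Put
$$\Psi_n=\frac1n\Big(\sum_{j\le n}\sigma_j\Big)^2+\sum_{j>n}\sigma_j^2,\qquad\rho=\frac{\|C\|_F^2}{\sigma_1^2}.$$
Then $R_n\le12M^2\Psi_n$ for all $n\ge2$. Conversely, if an integer $k\ge1$ satisfies
$$(8k+16)^4\,n\le\big(\rho/(8k)\big)^k,\tag{7}$$
then $R_n\ge c\,k^{-6}M^2\Psi_n$ for an absolute constant $c>0$. The lower bound holds even if $f$ is known to be stationary at $m$.

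For $n\ge d$, we have $\Psi_n=\|C\|_*^2/n$. If $n\le\rho^a$ for a fixed integer $a$ and the stable rank $\rho$ is large, then $k=a+1$ satisfies (7), so the bounds match up to constants. If $\log(2n)$ is at most a small constant times $\rho$, one can take $k=O(\log2n)$, and the bounds match up to $O(\log^62n)$.

### 4.3 Convergence Guarantees

Convergence analyses such as [2, 4] use a condition $\mathbb E\|g\|^2\le a\|w-w^*\|^2+b$, where $w^*=(m^*,C^*)$ is optimal. The square root of the right side of (5) is a norm of $(m-\bar z,C)$, bounded by $M\sqrt{d+3}$ times the Euclidean norm. By the triangle inequality, the estimator of Thm. 4 satisfies the condition with
$$a=2(d+3)M^2,\qquad b=2M^2\big(\|m^*-\bar z\|^2+\|C^*\|_*^2+3\|C^*\|_F^2\big).$$
Eq. 1 gives the same $a$, but its $b$ carries the factor $d$.

### 4.4 Limitations

Cost is measured in evaluations of the target. The Gaussian estimator also needs a singular value decomposition of $C$, and it has an explicit extension to Gaussian scale mixtures (Sec. A.1). For other bases, the nuclear norm rule involves posterior means that may be hard to compute.

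If the base has four moments and no more, (4) leaves a gap of order $\log d$ in Cor. 7. The upper bounds pass to triangular or symmetric $C$ by projection, but the lower bounds concern the unconstrained gradient and scalar $M$. Finally, all comparisons are between worst cases. RP may do better on a particular target, and no experiments are reported.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Since $0\preceq A\preceq I$, the vectors $u^\pm$ are well defined and standard Gaussian. Also $\mathbb E[v\mid u^\pm]=\pm Au^\pm$. Therefore
$$\mathbb Eg_C=\mathbb E[F(u)u^\top]P,\qquad P=AA^\dagger=\sum_{j\le r}b_jb_j^\top .$$
For a unit vector $b$, the variable $b^\top u$ is independent of $u-bb^\top u$. Hence
$$\big\|\mathbb E[F(u)u^\top]b\big\|=\big\|\mathbb E\big[(F(u)-F(u-bb^\top u))\,b^\top u\big]\big\|\le\|Bb\|.$$
Squaring and summing over $b=b_j$ with $j>r$ gives the bias bound.

Next, $\|g_C\|_F\le\|BAv\|\,\|A^\dagger v\|$. For symmetric $X,Y$,
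$$\mathbb E\big[(v^\top Xv)(v^\top Yv)\big]=\operatorname{tr}X\operatorname{tr}Y+2\operatorname{tr}XY.\tag{8}$$
Take $X=AB^\top BA$ and $Y=(A^\dagger)^2$. Their eigenvalues on $b_j$ are $\beta_r\beta_j$ and $\beta_j/\beta_r$ for $j\le r$, and zero otherwise. This gives the second bound. $\square$

*Gaussian scale mixtures.* Laplace, logistic and Student-$t$ bases have the form $u=D\zeta$, where $\zeta\sim\mathcal N(0,I)$ and $D$ is an independent diagonal matrix with iid positive entries. Suppose $B$ is invertible and let $|B|=(B^\top B)^{1/2}$. Given $D$, apply (3) to $\zeta\mapsto F(D\zeta)$ with $A^2\propto(D|B|D)^{-1}$ and $A\preceq I$, then multiply $g_C$ on the right by $D$. The result is unbiased by the same argument. By (8) and $\mathbb ED_{jj}^4=\kappa/3$,
$$\mathbb E\|g_C\|_F^2\le\mathbb E\big[\|B\|_*\operatorname{tr}(D^2|B|D^2)+2\|BD^2\|_F^2\big]=\tfrac\kappa3\big(\|B\|_*^2+2\|B\|_F^2\big).$$

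### A.2 Proof of Lemma 3

We first treat random signs.

**Lemma 10.** Let $\varepsilon$ be uniform on $\{-1,1\}^k$ and $B\in\mathbb R^{d\times k}$. There is a pair rule for $(\varepsilon,B)$ with cost at most $\sqrt{6\pi}\,\|B\|_*$.

*Proof.* Let $\beta_i$ be the nonzero singular values of $B$. Put $y_t=tB\varepsilon+W_t$, where $W$ is an independent standard Brownian motion. For $j\in\mathbb Z$, define the martingale
$$a_j=\mathbb E[\varepsilon\mid(y_t)_{t\le4^j}]=\mathbb E[\varepsilon\mid y_{4^j}].$$
The two expressions agree because the Brownian bridge on $[0,4^j]$ is independent of $(\varepsilon,y_{4^j})$.

We need two estimates. First, the posterior mean of $B\varepsilon$ is at least as accurate as its best linear predictor, so
$$D_j:=\mathbb E\|B(\varepsilon-a_j)\|^2\le\sum_i\frac{\beta_i^2}{1+4^j\beta_i^2}.$$
Second, take any law on $\{-1,1\}^k$ with mean $a$. By the variational formula for relative entropy, its divergence from the uniform law is at least $\|a\|^2-\log\mathbb Ee^{a^\top\varepsilon}\ge\|a\|^2/2$. Apply this to the posterior of $\varepsilon$, and use the fact that Gaussians maximize entropy for a given covariance. With $\mathcal I$ denoting mutual information,
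$$Q_j:=\mathbb E\|a_j\|^2\le2\,\mathcal I(\varepsilon;y_{4^j})\le\sum_i\log(1+4^j\beta_i^2).$$

In $L^2$, we therefore have $a_j\to0$ as $j\to-\infty$. Martingale convergence gives $a_j\to\mathbb E[\varepsilon\mid(y_t)_{t\ge0}]$ as $j\to\infty$. If $F$ is $B$-Lipschitz, then $F(\varepsilon)$ is a function of $B\varepsilon=\lim_t y_t/t$. Thus
$$\begin{aligned}\mathbb E[F(\varepsilon)\varepsilon^\top]&=\sum_j\mathbb E\big[F(\varepsilon)(a_{j+1}-a_j)^\top\big]\\&=\sum_j\mathbb E\big[(F(\varepsilon)-F(a_j))(a_{j+1}-a_j)^\top\big],\end{aligned}$$
where the second step uses the martingale property. So the sum over $j$ of the laws of $(\varepsilon,a_j,a_{j+1}-a_j)$ is a pair rule.

To bound its cost, fix $\beta>0$ and put $x_j=2^j\beta$. Then
$$\sum_j\frac{x_j}{1+x_j^2}\le\sum_j\min\{x_j,x_j^{-1}\}\le3,\qquad\sum_j\frac{\log(1+x_j^2)}{x_j}\le2\int_0^\infty\frac{\log(1+x^2)}{x^2}dx=2\pi.$$
Hence $\sum_j2^jD_j\le3\|B\|_*$ and $\sum_j2^{-j}(Q_{j+1}-Q_j)=\sum_j2^{-j}Q_j\le2\pi\|B\|_*$. Since $\mathbb E\|a_{j+1}-a_j\|^2=Q_{j+1}-Q_j$, two applications of Cauchy–Schwarz bound the cost by
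$$\sum_j\sqrt{D_j(Q_{j+1}-Q_j)}\le\sqrt{6\pi}\,\|B\|_*.\qquad\square$$

*Proof of Lemma 3.* Let $u'$ be an independent copy of $u$, and put $\delta_j=u_j-u_j'$.

**Column rule.** Let $u^{(j)}$ be $u$ with $u_j$ replaced by $u_j'$. Exchanging $u_j$ and $u_j'$ shows that
$$\mathbb E[F(u)u_j]=\tfrac12\mathbb E\big[(F(u)-F(u^{(j)}))\delta_j\big].$$
So the sum of the laws of $(u,u^{(j)},\delta_je_j/2)$ is a pair rule. Its cost is $\sum_j\|Be_j\|\,\mathbb E\delta_j^2/2=\|B\|_{2,1}$.

**Nuclear norm rule.** Let $\varepsilon_j=\operatorname{sign}\delta_j$ and $J_t=\{j:|\delta_j|>t\}$. Let $\Delta_t$ be diagonal with entries $|\delta_j|1_{j\in J_t}$. Since $\mathbb E[F(u)u'^\top]=0$, Fubini's theorem gives
$$\mathbb E[F(u)u^\top]=\mathbb E[F(u)(u-u')^\top]=\int_0^\infty\mathbb E\Big[F(u)\sum_{j\in J_t}\varepsilon_je_j^\top\Big]dt .$$
Fix $t$. Condition on $u+u'$, on all $|\delta_j|$, and on the signs outside $J_t$. By exchangeability of each pair $(u_j,u_j')$, the signs in $J_t$ are independent and uniform. Padding vectors indexed by $J_t$ with zeros, we have $u=u_0+\frac12\Delta_t\varepsilon_{J_t}$ for a fixed $u_0$. So $F(u)$ is $\frac12B\Delta_t$-Lipschitz in these signs.

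Apply Lemma 10, and map both points of each pair through $x\mapsto u_0+\frac12\Delta_tx$. The construction is explicit and measurable in $t$ and the conditioning variables. Integrating over them gives a pair rule for $(u,B)$ with cost at most
$$\frac{\sqrt{6\pi}}2\int_0^\infty\mathbb E\|B\Delta_t\|_*\,dt .$$
Let $\beta_i,b_i$ be the singular values and right singular vectors of $B$. The triangle inequality gives $\|B\Delta_t\|_*\le\sum_i\beta_i\|\Delta_tb_i\|$. For any unit $b$,
$$\mathbb E\|\Delta_tb\|\le\sqrt{\mathbb E[\delta^21_{|\delta|>t}]},\qquad \mathbb E\|\Delta_tb\|\le\mathbb E\|\Delta_tb\|_1\le\sqrt d\,\mathbb E\big[|\delta|1_{|\delta|>t}\big].$$
As $6\pi/4<5$, the cost is at most $\sqrt5\,\Lambda\|B\|_*$.

**Bounds on $\Lambda$.** The interval $[0,1]$ contributes at most $\sqrt2$. For $t\ge1$, the integrand is at most $t^{1-q/2}\sqrt{\mathbb E|\delta|^q}$, which gives the first bound in (4).

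For the second, note that $\mathbb E\delta^4=2\kappa+6\le8\kappa$ and $\int_0^\infty t\,\mathbb E[\delta^21_{|\delta|>t}]\,dt=\mathbb E\delta^4/2$. By Cauchy–Schwarz, the interval $[1,\sqrt d]$ contributes at most $\sqrt{2\kappa\log d}$. The rest contributes at most
$$\sqrt d\,\mathbb E\big[\delta^21_{|\delta|>\sqrt d}\big]\le\mathbb E|\delta|^3\le\sqrt{\mathbb E\delta^2\,\mathbb E\delta^4}\le4\sqrt\kappa.$$
Adding the three parts and using $\kappa\ge1$ completes the proof. $\square$

### A.3 The Lemma Used in Theorem 6

**Lemma 11.** Let $H$ be uniform on the symmetric orthogonal $d\times d$ matrices with trace $\tau=d\bmod2$. Let $\mathcal O$ record an independent seed and $n$ adaptively chosen products $Hv_i$. Then $\|\mathbb E[H\mid\mathcal O]\|_F^2\le2n+1$ almost surely.

*Proof.* Since $\|H\|_F^2=d$, we may assume $d>2n+1$. Fix the seed. Let $V_t$ be the span of $v_i$ and $Hv_i$ for $i\le t$. Because $H^2=I$, this space is invariant under $H$, and the first $t$ products determine $H$ on it.

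We claim that, given these products, the restriction of $H$ to $V_t^\perp$ is uniform among symmetric orthogonal maps with trace $\tau$. This holds for $t=0$. Suppose it holds for some $t<n$, and let $v$ be the component of $v_{t+1}$ in $V_t^\perp$. If $v=0$, nothing changes.

Otherwise, both eigenspaces in $V_t^\perp$ are proper subspaces. So almost surely $v\pm Hv$ are nonzero eigenvectors with eigenvalues $\pm1$, and removing their span leaves the trace unchanged. Conjugation by an orthogonal map that fixes $V_{t+1}$ pointwise preserves the prior and all observed products. The conditional law on $V_{t+1}^\perp$ is therefore invariant under conjugation, hence uniform. This proves the claim.

Consequently, $\mathbb E[H\mid\mathcal O]$ equals $H$ on $V_n$ and $\tau I/\dim V_n^\perp$ on $V_n^\perp$. Its squared norm is at most $\dim V_n+1\le2n+1$. $\square$

### A.4 Proof of Theorem 9

**Upper bound.** Use (3) with $B=MC$ and $r=\min\{n,\operatorname{rank}C\}$, and average $\lfloor n/2\rfloor\ge n/3$ independent copies. Each $g_m$ is unbiased, with total variance at most $\mathbb E\|F(u)-F(0)\|^2\le M^2\|C\|_F^2$. By Lemma 1, the mean squared error is at most
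$$\frac{3M^2}n\Big(\|C\|_F^2+3\Big(\sum_{j\le n}\sigma_j\Big)^2\Big)+M^2\sum_{j>n}\sigma_j^2\le12M^2\Psi_n .$$

**Lower bound.** Translating and rotating $z$, and rotating $u$, we may assume $m=0$ and $C=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. Put $p=2k+4$ and $\Xi(z)=\|z\|^{2-p}z^{\otimes p}$, with $\Xi(0)=0$. Consider
$$f_W(z)=\langle\Theta,z\otimes z\rangle+\langle G,\Xi(z)\rangle,\qquad W=(\Theta,G),$$
where $\Theta\in\mathbb R^{d\times d}$ and $G\in(\mathbb R^d)^{\otimes p}$ have iid standard Gaussian entries. The second term hides $\Theta$ from the estimator while barely changing $\nabla_Cl$.

The function $f_W$ is continuously differentiable, homogeneous of degree two, and stationary at $0$. Its scale gradient is linear in $W$:
$$\nabla_Cl=TW=T_1\Theta+T_2G,\qquad T_1\Theta=(\Theta+\Theta^\top)C.$$
Below, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm of a linear map.

**Step 1: Smoothness.** Let $x,a,b$ be unit vectors. By the product rule, $\partial_a\partial_b\Xi(x)$ is a linear combination of tensor products of unit vectors, each with at least $p-2$ factors equal to $x$. The absolute values of the coefficients sum to at most
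$$p(p-1)+2p(p-2)+(p-2)(p-1)\le4p^2.\tag{9}$$
Second derivatives of $\Xi$ are homogeneous of degree zero. So $f_W$ is smooth with constant at most $2\|\Theta\|_{\rm op}+4p^2\|G\|_{\rm op}$, where $\|G\|_{\rm op}=\sup\langle G,x_1\otimes\cdots\otimes x_p\rangle$ over unit vectors.

For unit vectors, $\|\bigotimes_ix_i-\bigotimes_ix_i'\|^2\le\sum_i\|x_i-x_i'\|^2$. The Sudakov–Fernique inequality, applied against $\sum_i\langle\xi_i,x_i\rangle$ with independent $\xi_i\sim\mathcal N(0,I)$, gives $\mathbb E\|G\|_{\rm op}\le p\sqrt d$. Likewise $\mathbb E\|\Theta\|_{\rm op}\le2\sqrt d$. The expected smoothness constant is thus at most $5p^3\sqrt d$. By Markov's inequality, with $M_0=120p^3\sqrt d$,
$$\mathbb P(f_W\text{ is not }M_0\text{-smooth})\le1/24.\tag{10}$$

**Step 2: $T_2$ is small.** Let $x,x'$ be independent copies of $Cu/\|Cu\|$. Gaussian integration by parts gives
$$(T_2G)_{ab}=\sigma_b\,\langle G,\mathbb E\,\partial_a\partial_b\Xi(x)\rangle,$$
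where $a,b$ now index coordinates. Take one tensor from the expansion at $x$ and one from the expansion at $x'$. In at least $p-4=2k$ positions, their factors are $x$ and $x'$. By (9),
$$\|T_2\|_{\rm HS}^2=\sum_{a,b}\sigma_b^2\,\mathbb E\big\langle\partial_a\partial_b\Xi(x),\partial_a\partial_b\Xi(x')\big\rangle\le16p^4d\,\|C\|_F^2\;\mathbb E\langle x,x'\rangle^{2k}.$$

For $\alpha_j\ge0$, Laurent and Massart [21, Lemma 1] show that $\mathbb P\big(\sum_j\alpha_j(u_j^2-1)\le-2\|\alpha\|\sqrt t\big)\le e^{-t}$. Taking $\alpha_j=\sigma_j^2$ and $t=\rho/16$ gives $\mathbb P(\|Cu\|^2\le\|C\|_F^2/2)\le e^{-\rho/16}$. Also, $\mathbb E\langle Cu,x'\rangle^{2k}\le(2k-1)!!\,\sigma_1^{2k}\le k^k\sigma_1^{2k}$. Using $e^{-t}\le(k/(et))^k$,
$$\mathbb E\langle x,x'\rangle^{2k}\le(2k/\rho)^k+e^{-\rho/16}\le(8k/\rho)^k .$$
Now (7) and $\Psi_n\ge\|C\|_F^2/n$ imply
$$\|T_2\|_{\rm HS}^2\le d\Psi_n/16.\tag{11}$$

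**Step 3: $T_1\Theta$ stays hidden.** Fix the estimator's seed. Evaluations at $0$ reveal nothing, and $f_W(z)=\frac12z^\top\nabla f_W(z)$. So the observations amount to the linear functionals $\partial_af_W(z_i)$ at no more than $n$ nonzero points $z_i$. Let $\Pi$ be the orthogonal projection onto the span of these functionals. Conditioning on one evaluation at a time shows that the posterior of $W$ is $\mathcal N(\Pi W,I-\Pi)$.

We bound the posterior variance for every choice of points. Write $\tilde TW=T_1\Theta$. The map $\tilde T\Pi$ is linear in the observations, so there are $c_{ia}\in\mathbb R^{d\times d}$ with
$$\tilde T\Pi W=\sum_{i,a}c_{ia}\,\partial_af_W(z_i)=:K_1\Theta+K_2G .$$
Therefore
$$\gamma^2:=\|\tilde T(I-\Pi)\|_{\rm HS}^2=\|T_1-K_1\|_{\rm HS}^2+\|K_2\|_{\rm HS}^2 .$$

We claim that every linear contraction $S$ of $\mathbb R^{d\times d}$ satisfies
$$\operatorname{tr}(SK_1)\le\sqrt{nd}\,\|K_2\|_{\rm HS}.\tag{12}$$
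Put $\omega(z)=(z/\|z\|)^{\otimes(k+1)}$ and $\chi(z)=z\otimes z\otimes\omega(z)$. Then $\|\omega\|=1$ and $\Xi=\omega\otimes\chi$. Viewing tensors as vectors, form the square matrix
$$Y=\sum_{i,a}\partial_a\Big[\big(Sc_{ia}\otimes\omega(z)\big)\chi(z)^\top\Big]_{z=z_i}.$$
It has three properties.

- Since $\|\omega\|=1$, its trace is $\sum_{i,a}\partial_a\langle Sc_{ia},z\otimes z\rangle|_{z=z_i}=\operatorname{tr}(SK_1)$.
- Its entries are those of $\sum_{i,a}Sc_{ia}\otimes\partial_a\Xi(z_i)$. Hence $\|Y\|_F=\|SK_2\|_{\rm HS}\le\|K_2\|_{\rm HS}$.
- Its rows lie in the span of the $\chi(z_i)$ and $\partial_a\chi(z_i)$. Homogeneity gives $2\chi(z)=\sum_az_a\partial_a\chi(z)$, so $\operatorname{rank}Y\le nd$.

The inequality $\operatorname{tr}Y\le\sqrt{\operatorname{rank}Y}\,\|Y\|_F$ now proves (12).

Take $SX=X\Gamma$ for a diagonal $\Gamma$ with entries in $[0,1]$. Then $\|S\|_{\rm HS}^2=d\|\Gamma\|_F^2$ and $\operatorname{tr}(ST_1)=(d+1)\operatorname{tr}(C\Gamma)$. By (12) and Cauchy–Schwarz,
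$$d\operatorname{tr}(C\Gamma)\le\sqrt d\,\|\Gamma\|_F\|T_1-K_1\|_{\rm HS}+\sqrt{nd}\,\|K_2\|_{\rm HS}\le\gamma\sqrt{d\,(\|\Gamma\|_F^2+n)}.$$
Choosing $\Gamma_{jj}=1_{j\le n}$ gives $\gamma^2\ge\frac d{2n}\big(\sum_{j\le n}\sigma_j\big)^2$.

If $\sum_{j>n}\sigma_j^2>0$, also choose $\Gamma_{jj}=\min\{1,\sigma_j/\sigma_n\}$. Then $\|\Gamma\|_F^2\ge n$ and $\operatorname{tr}(C\Gamma)\ge\sigma_n\|\Gamma\|_F^2$, so
$$\gamma^2\ge\tfrac d2\,\sigma_n^2\|\Gamma\|_F^2\ge\tfrac d2\sum_{j>n}\sigma_j^2 .$$
Together these give $\gamma^2\ge d\Psi_n/4$. With (11),
$$\|T(I-\Pi)\|_{\rm HS}\ge\gamma-\|T_2\|_{\rm HS}\ge\tfrac14\sqrt{d\Psi_n}.\tag{13}$$

**Step 4: Conclusion.** Given the observations, $X=g_C-TW$ is Gaussian, and (13) gives $\mathbb E\|X\|_F^2\ge d\Psi_n/16$. Every Gaussian vector, centered or not, satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund inequality, $\|X\|_F^2\ge d\Psi_n/32$ with probability at least $1/12$.

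By (10), with probability at least $1/24$ this event occurs and $f_W$ is $M_0$-smooth. So some $M_0$-smooth $f_W$ has mean squared error at least $d\Psi_n/768$. Running the same argument on the targets $(M/M_0)f_W$ gives
$$R_n\ge\frac{M^2\Psi_n}{768\cdot120^2\,p^6}.$$
Since $p\le6k$, the theorem follows. $\square$
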